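# Worst-case and smoothed complexity of label switching for transductive support vector machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Transductive support vector machines are commonly trained by label switching (Joachims, 1999; Sindhwani and Keerthi, 2006). This algorithm is known to terminate, and it can preserve symmetry or antisymmetry on pairwise data (Gnecco, 2016). We study how long it takes. With the linear kernel, the hinge loss and $C=1$, it can need $2^{\Omega(m)}$ iterations on $m$ examples, from its standard initialization and under every switching rule. Finding a terminal labeling by any method is PLS-complete. Both statements hold for antisymmetric data. Our main theorem shows that noise does not remove this behavior. After Gaussian noise of inverse-polynomial size is added to every coordinate of every example, with high probability some initial labeling still forces $2^{m^{\Omega(1)}}$ iterations. In contrast, the smoothed complexity is polynomial for the squared hinge loss in every dimension, and for the hinge loss when the dimension is at least $m$.

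## 1. Introduction

A transductive Support Vector Machine (SVM) chooses a classifier together with labels for the unsupervised examples. This training problem is nonconvex. The classical approach, due to (Joachims, 1999), alternates between solving an ordinary SVM problem and exchanging the temporary labels of two examples. The variant of (Sindhwani and Keerthi, 2006) uses the squared hinge loss and makes several exchanges at once.

When the examples are ordered pairs of objects, the classifier should often be symmetric (Brunner et al., 2012) or antisymmetric (Herbrich et al., 1998). It is shown in (Gnecco, 2016, Theorem 4) that label switching can maintain either property at every iteration. The convergence guarantee behind that result is finite termination, which holds because no labeling is visited twice. To our knowledge, no polynomial upper bound and no superpolynomial lower bound on the number of iterations were known.

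The same question for $k$-means has a well-known answer: the worst case is exponential (Vattani, 2011), but a small Gaussian perturbation makes the running time polynomial from every initialization (Arthur et al., 2011). For label switching, the answer depends on the loss function.

**Contributions.** We prove three results.

- The worst-case number of iterations is $2^{\Theta(m)}$, and finding a terminal labeling is PLS-complete, even for antisymmetric data (Theorem 1).
- With the hinge loss, the smoothed complexity in the sense of (Spielman and Teng, 2004) is at least $2^{m^{\Omega(1)}}$ (Theorem 2).
- With the squared hinge loss, the smoothed complexity is polynomial for every switching rule (Theorem 3).

Theorem 2 is the main result. Our worst-case instances need exponential precision, so noise destroys them. We add unsupervised examples whose labels determine which of them become support vectors. This yields exponentially many effective problems in the remaining variables, and we show that one of them reproduces the noise-free instance to exponential precision.

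**Related works.** Algorithms for transductive SVMs are surveyed in (Chapelle et al., 2008). Hardness of *global* unsupervised margin maximization is proved in (Karnin et al., 2012). The class PLS of local search problems is due to (Johnson et al., 1988), and PLS-hardness results for contrastive learning appear in (Yan et al., 2025). Our reductions start from known results on Max-Cut and use the classical device of exact penalties.

Superpolynomial smoothed lower bounds are known for policy iteration (Christ and Yannakakis, 2023) and for the 3-flip heuristic for Max-Cut (Michel and Scott, 2023). Those constructions withstand the perturbation, whereas ours cancels it. The cancellation uses a second-moment argument in the spirit of (Karmarkar et al., 1986). Random subset sums are used for a similar purpose, to realize prescribed weights inside a random network, in (Pensia et al., 2020).

**Organization of the paper.** Section 2 defines the algorithm, and Section 3 encodes Max-Cut in a convex function. Sections 4 and 5 contain the worst-case and smoothed analyses. Section 6 gives extensions, and Section 7 lists what remains open. The proofs are collected in the Appendix.

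## 2. Transductive SVMs and label switching

A training set consists of vectors $x_1,\dots,x_m\in\mathbb R^n$, some of which have given labels. A *labeling* $y\in\{\pm1\}^m$ extends the given labels. With outputs $f_k=\langle w,x_k\rangle+b$, the objective is

$$J(w,b,y)=\tfrac12\|w\|^2+C\sum_{k=1}^m(1-y_kf_k)_+^p,\qquad J(y)=\min_{w,b}J(w,b,y).\tag{1}$$

Here $p=1$ gives the hinge loss ($l_1$-soft margin), and $p=2$ the squared hinge loss. The number of positive unsupervised examples is prescribed. We take it to be half of them, and call such labelings *balanced*.

A pair $(i,j)$ of unsupervised examples is *switchable* at $(w,b)$ if

$$y_i=+1,\quad y_j=-1,\quad f_i<f_j,\quad f_i<1,\quad f_j>-1.\tag{2}$$

This is the test of (Joachims, 1999), which requires two positive slacks with sum greater than 2. An *iteration* computes a minimizer $(w,b)$ for the current labeling, and then exchanges the labels in a nonempty set of disjoint switchable pairs. This strictly decreases $J$. A labeling is *terminal* if it has a minimizer at which no pair is switchable.

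We allow any rule for choosing the pairs. Joachims takes one pair. The multiple-switching rule takes up to $S$ pairs, matching the lowest outputs of positive examples with the highest outputs of negative ones. The *standard initialization* trains on the supervised examples alone, and labels as positive the half of the unsupervised examples with the largest outputs.

A training set or labeling is *antisymmetric* if it is invariant under $(x,y)\mapsto(-x,-y)$. It is *symmetric* if every example occurs twice with the same label. These are the two settings of (Gnecco, 2016) with the linear kernel, when all features change sign, or stay unchanged, under reversal of an ordered pair.

## 3. Preliminaries: a convex function that encodes Max-Cut

A cut of a weighted graph is a *local maximum* if moving one vertex cannot increase its weight. We use two known facts.

- **(F1)** Finding a local maximum is PLS-complete. Finding one that is reachable by improving moves from a given cut is PSPACE-hard (Papadimitriou et al., 1990; Schäffer and Yannakakis, 1991).
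- **(F2)** There are graphs with $N$ vertices, maximum degree four and integer weights of polynomial bit length, together with initial cuts, from which every improving sequence needs $2^{\Omega(N)}$ moves to reach a local maximum (Monien and Tscheuschner, 2010; Michel and Scott, 2023).

Fix a graph with edge set $E\ne\emptyset$ and an initial cut. Add an isolated vertex, and number the vertices so that this one is the last, $N$. Describe cuts by $t\in\{\pm1\}^N$, where $t_j=-1$ means that $j$ is on its initial side. Up to a constant, twice the weight of the cut is

$$q(t)=\sum_{e=\{j,k\}\in E}c_et_jt_k,$$

with nonzero integers $c_e$. Put $W=\sum_e|c_e|$ and $s_e=\operatorname{sgn}c_e$. Moving vertex $i$ gains the integer $g_i(t)=-t_i\,\partial_iq(t)$, and $g_N=0$.

For $t\in\mathbb R^N$, let $t^{(i)}$ be $t$ with its $i$-th coordinate halved. Let $H(\tau)=\max\{3(\tau-1),-(\tau+1)\}$, which vanishes at $\pm1$ and has its kink at $1/2$. Define

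$$G_i(t)=\sum_{e=\{j,k\}}|c_e|\,\big|t^{(i)}_j+s_et^{(i)}_k\big|+3W\sum_{j\ne i}H(t_j)+\frac{i}{4N},\qquad G=\max_iG_i.\tag{3}$$

The next lemma says that every approximate subgradient of the convex function $G$ singles out a best move. Put $\rho=1/(80NW)$.

**Lemma 1** *Let $t\in\{-1,0,1\}^N$. The maximum in (3) is attained by a unique index $i$. Suppose that $\phi\in\mathbb R^N$ satisfies $G(t\pm\rho e_j)\ge G(t)\pm\rho\phi_j-\rho/4$ for all $j$.*

(a) *One has $|\phi_i|\le W/2+1/4$. For $j\neq i$, one has $\phi_j\ge2W-1/4$ if $t_j=1$, and $\phi_j\le-2W+1/4$ otherwise.*

(b) *If $t\in\{\pm1\}^N$, then $i$ is the largest index maximizing $g_i(t)$, and $|t_i\phi_i+g_i(t)/2|\le1/4$.*

The function $G$ has a representation of linear size. Put $B=800WN^4$, $d=2N+3|E|$ and $k_0=3N+6|E|+3$.

**Lemma 2** *One can compute in polynomial time affine functions $\ell_k(v)=\langle a_k,v\rangle+\beta_k$ on $\mathbb R^d$, for $k\le k_0$, and linear forms $\phi_j(v)=\langle h_j,v\rangle$, for $j\le N$, with $\|a_k\|_1,|\beta_k|\le1$ and $\|h_j\|_1\le100WN^2$, such that*

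$$\min_v\Big[\max_k\ell_k(v)-\frac{\langle t,\phi(v)\rangle}{B}\Big]=-\frac{G(t)}B\qquad\text{for }\|t\|_\infty\le2.\tag{4}$$

*Some minimizer has $\|v\|_\infty\le1$. Every $v$ whose value is within 1 of the minimum has $\|v\|_\infty\le1+16N^2$.*

## 4. Worst-case analysis

Take $p=1$ and $C=1$. For $\varepsilon>0$, the *core training set* in $\mathbb R^{1+d}$ consists of the following $m_0=2k_0+2N$ examples:

- for each $k\le k_0$, the vector $(1-\varepsilon\beta_k,-a_k)$ with label $+1$, and its negative with label $-1$;
- for each $j\le N$, two unsupervised examples $j^\pm$, with vectors $\pm(0,h_j/(2B))$.

This set is antisymmetric. A balanced labeling defines $t_j=(y_{j^+}-y_{j^-})/2\in\{-1,0,1\}$. Set

$$Z=20N^2,\qquad\delta=\frac{\rho}{8B},\qquad 0<\varepsilon\le\frac{\delta}{m_0Z^2}.$$

We use the coordinates $z=(z_0,v,z_b)$ given by $w=(1+\varepsilon z_0,\varepsilon v)$ and $b=\varepsilon z_b$. Let $\Omega=\{z:\|z\|_\infty\le Z\}$.

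The supervised losses are $\big(\varepsilon(\ell_k(v)-z_0\mp z_b)+\varepsilon^2\beta_kz_0\big)_+$. On $\Omega$ the unsupervised outputs lie in $(-1,1)$, so by balance their losses sum to $2N-\varepsilon\langle t,\phi(v)\rangle/B$. Hence, on $\Omega$,

$$|J-\mathrm{const}-\varepsilon\Phi_t|\le m_0Z^2\varepsilon^2,\qquad\Phi_t(z):=z_0+\sum_{k,\pm}\big(\ell_k(v)-z_0\pm z_b\big)_+-\frac{\langle t,\phi(v)\rangle}B.\tag{5}$$

The purely supervised problem satisfies (5) with $t=0$. The following lemma allows small errors, so that it also applies in Section 5.

**Lemma 3** *Let $t\in\{-1,0,1\}^N$. Suppose that a convex function $J$ on $\mathbb R^{d+2}$ and output functions $f_{j^\pm}$ satisfy, on $\Omega$,*

$$|J-\mathrm{const}-\varepsilon\Phi_t|\le\varepsilon\delta,\qquad\Big|f_{j^\pm}-\varepsilon\Big(z_b\pm\frac{\phi_j(v)}{2B}\Big)\Big|\le\varepsilon\delta.\tag{6}$$

*Then $J$ attains its minimum, and only in the interior of $\Omega$. At every minimizer, and for every balanced labeling that defines $t$:*

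(a) *if $t$ has a zero coordinate, some pair is switchable;*

(b) *if $t\in\{\pm1\}^N$ is not a local maximum, exactly one pair is switchable, and it consists of $i^+$ and $i^-$ for an index with $g_i(t)>0$;*

(c) *if $t$ is a local maximum, only the pair formed by $N^+$ and $N^-$ can be switchable;*

(d) *if $t=0$, the $N$ largest outputs belong to $1^-,\dots,(N-1)^-$ and one of $N^\pm$.*

Thus label switching follows an improving sequence of cuts, with one move per iteration.

**Theorem 1** *Let $p=1$ and $C=1$, and consider antisymmetric training sets of $m$ rational vectors of norm at most 3.*

(a) *For infinitely many $m$, there is such a set on which every run from the standard initialization takes $2^{\Omega(m)}$ iterations.*

(b) *Finding a terminal balanced labeling is PLS-complete. Finding a local minimum of $(w,b)\mapsto\min_yJ(w,b,y)$ is PLS-hard, whether $y$ ranges over balanced or over antisymmetric labelings.*

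(c) *For every switching rule, computing the labeling returned from the standard initialization is PSPACE-hard.*

Part (a) matches the trivial bound $2^m$ up to the constant in the exponent. Part (b) applies to every method that returns an exact local minimum.

**Remark 1** Our lower bounds concern the exact test (2). If one requires $f_j-f_i\ge\tau$, each switch decreases $J$ by at least $C\tau$. Since $J(y)\le Cm$, there are then at most $m/\tau$ iterations.

## 5. Smoothed analysis

A *$\sigma$-perturbation* adds independent $\mathcal N(0,\sigma^2)$ noise to every coordinate of every example. As in the analysis of $k$-means by (Arthur et al., 2011), we count iterations from the worst initialization for the perturbed data.

### 5.1 A lower bound for the hinge loss

**Theorem 2** *Let $p=1$ and $C=1$. There are constants $K,c>0$ and infinitely many $m$ with the following property. For every $\sigma\le m^{-K}$, there is a training set of $m$ vectors of norm at most 3 whose $\sigma$-perturbation has, with probability $1-o(1)$, a balanced labeling from which every run takes at least $2^{m^c}$ iterations.*

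In particular, no bound that is polynomial or quasi-polynomial in $m$ and $1/\sigma$ is possible. The dimension of these training sets is about $m/2$.

The proof adds coordinates $u_1,\dots,u_T$, with two unsupervised examples for each. Depending on their labels, one of the two lies exactly on the margin and the other lies beyond it. The resulting $T$ equations make $u$ an affine function of the core variables. Substituting this function changes all coefficients of the core outputs, by amounts that form a Gaussian process indexed by the labels. The next lemma shows that some choice of labels cancels the noise.

**Lemma 4** *Let $X_s$, $s\in\mathcal S$, be finitely many centered, jointly Gaussian vectors in $\mathbb R^k$. Assume that, in operator norm,*

$$\big\|\mathbb E X_sX_{s'}^\top-\mathbf 1_{s=s'}I\big\|\le\omega\le\frac1{10k}\qquad\text{for all }s,s'.$$

*Let $\|c_s\|\le1$ and $0<\eta\le k^{-1/2}$. Then some $s$ satisfies $\|X_s-c_s\|_\infty\le\eta$, with probability at least $1-O(k\omega)-O\big((2/\eta)^k/|\mathcal S|\big)$.*

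### 5.2 Polynomial upper bounds

**Theorem 3** *These bounds hold simultaneously for all initial balanced labelings and all switching rules.*

(a) *Let $p=1$. If every unsupervised vector has distance at least $\Delta>0$ from the span of the other vectors, there are at most $2m/(C\Delta^2)$ iterations. When $n\ge m$, a $\sigma$-perturbation satisfies this with $\Delta=\theta\sigma/m$, with probability at least $1-\theta$.*

(b) *Let $p=2$, let $n$ be arbitrary, and let $0<\sigma\le1$. On a $\sigma$-perturbation of vectors of norm at most 3, the number of iterations is polynomial in $m,n,1/C,1/\sigma,1/\theta$, with probability at least $1-\theta$.*

## 6. Extensions

The lower bounds carry over to the constrained settings of (Gnecco, 2016) and to other versions of the algorithm.

**Corollary 1**

(a) *Theorem 1 (a) and Theorem 2 hold for symmetric training sets, with $C=1/2$ and the multiple-switching rule with any even $S$. Here the two copies of an example receive the same noise.*

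(b) *Theorem 2 holds for antisymmetric training sets and labelings, with opposite examples receiving opposite noise.*

(c) *Theorem 1 (a) holds with the annealing schedule of (Joachims, 1999), whose first stage puts the penalty $10^{-5}$ on the unsupervised examples.*

(d) *Theorem 1 (a) holds for $p=2$, with a sufficiently large $C$ depending on the instance.*

## 7. Conclusions

Label switching takes exponential time in the worst case for both losses. A small perturbation makes it polynomial for the squared hinge loss, but not for the hinge loss. The lower bounds for the hinge loss persist under symmetry and under antisymmetry.

The initial labeling in Theorem 2 depends on the perturbed data, and we only prove that it exists. We leave open the smoothed complexity of the hinge-loss algorithm from the standard initialization, and its complexity under noise of constant size.

## Appendix: Proofs

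**Proof of Lemma 1.** Each $G_i(t)-i/(4N)$ lies in $\frac12\mathbb Z$, so the values $G_i(t)$ differ pairwise by at least $1/(4N)$. In each coordinate, the edge sum in (3) is $W$-Lipschitz, and $G_i$ is $10W$-Lipschitz. Hence the maximizing index $i$ remains a maximizer at $t\pm\rho e_j$, and

$$\frac{G_i(t)-G_i(t-\rho e_j)}\rho-\frac14\le\phi_j\le\frac{G_i(t+\rho e_j)-G_i(t)}\rho+\frac14.$$

The slope of $3WH$ is $9W$ near $1$, and $-3W$ near $0$ and $-1$. This term is absent for $j=i$. Part (a) follows.

For (b), note that $|\alpha+\alpha'|=1+\alpha\alpha'$ when $|\alpha'|=1$ and $|\alpha|\le1$. Therefore $G_i(t)=W+q(t^{(i)})+i/(4N)$ whenever $|t_i|\le2$ and the other coordinates are $\pm1$. At a vertex of the cube this equals $W+q(t)+g_i(t)/2+i/(4N)$, which identifies the maximizing index. The slope in $t_i$ is $-t_ig_i(t)/2$, which gives the bound on $\phi_i$. ∎

**Proof of Lemma 2.** Let $v=(\lambda,\mu,\eta)$. Let $P\subset[-1,1]^d$ be the polytope defined, for all vertices $j$ and edges $e=\{j,k\}$, by

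$$\lambda_j\ge0,\quad\sum_i\lambda_i=1,\quad0\le\eta_j\le1-\lambda_j,$$
$$|\mu_{e,j}|\le\lambda_j,\quad|\mu_{e,k}|\le\lambda_k,\quad|\mu_{e,0}|\le1-\lambda_j-\lambda_k.$$

These are $k_0-1$ linear inequalities. Define

$$\begin{aligned}A(t,v)={}&\sum_{e=\{j,k\}}|c_e|\Big[\mu_{e,0}(t_j+s_et_k)+\mu_{e,j}\big(\tfrac{t_j}2+s_et_k\big)+\mu_{e,k}\big(t_j+\tfrac{s_et_k}2\big)\Big]\\&+3W\sum_j\Big[3\eta_j(t_j-1)-\Big(\sum_{i\ne j}\lambda_i-\eta_j\Big)(t_j+1)\Big]+\sum_i\frac{i\lambda_i}{4N}.\end{aligned}$$

Maximizing over $\mu$ and $\eta$ gives $\sum_i\lambda_iG_i(t)$, so $\max_{v\in P}A(t,v)=G(t)$. Write $A(t,v)=\langle t,\phi(v)\rangle+\psi(v)$, with $\phi$ and $\psi$ linear. For $\|t\|_\infty\le2$, the coefficients of $A(t,\cdot)$ have absolute sum at most

$$10W+3WN(9+3N)+N\le50WN^2.$$

This also gives the bound on $h_j$.

Let $\omega(v)\ge0$ be the largest violation of an inequality of $P$, divided by $2N$. Then $\omega-\psi/B$ is a maximum of $k_0$ affine functions $\ell_k$, and these satisfy the stated bounds.

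Given $v$, replace $\lambda$ by its positive part and then adjust its sum to 1. This moves $\lambda$ by at most $(2N+1)2N\omega(v)$ in the $l_1$-norm. Clipping $\mu$ and $\eta$ now gives $v'\in P$ with $\|v-v'\|_\infty\le8N^2\omega(v)$. Thus $A(t,v)\le G(t)+B\omega(v)/2$, and

$$\omega(v)-\frac{A(t,v)}B\ge-\frac{G(t)}B+\frac{\omega(v)}2.$$

The left side is the function minimized in (4), and equality holds at a maximizer of $A(t,\cdot)$ on $P$. A point within 1 of the minimum has $\omega(v)\le2$, hence $\|v\|_\infty\le1+16N^2$. ∎

**Proof of Lemma 3.** Put $\ell=\max_k\ell_k(v)$ and $z_\pm=z_0\pm z_b$. Since $z_\pm/2+(\ell-z_\pm)_+=\ell/2+|z_\pm-\ell|/2$,

$$\Phi_t(z)\ge\ell-\frac{\langle t,\phi(v)\rangle}B+\frac{|z_+-\ell|+|z_--\ell|}2,$$

with equality when $z_+=z_-=\ell$. By Lemma 2, $\min\Phi_t=-G(t)/B$. Every $z$ within 1 of this minimum has $\|v\|_\infty\le1+16N^2$ and $|z_\pm|\le4+16N^2<Z$, so it is interior to $\Omega$.

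By (6), $J$ is therefore strictly larger on the boundary of $\Omega$ than at a minimizer of $\Phi_t$. By convexity, the minimizers of $J$ exist and are interior to $\Omega$. Each of them minimizes $\Phi_t$ within $2\delta$.

Fix such a minimizer, and write $\phi=\phi(v)$. Comparing with (4) at another point $t'$ with $\|t'\|_\infty\le2$ gives

$$G(t')\ge G(t)+\langle t'-t,\phi\rangle-2\delta B.$$

Since $2\delta B=\rho/4$, Lemma 1 applies. Let $i$ be its index. All outputs lie in $(-1,1)$, so only their order matters in (2). The rescaled output $2B(f_{j^\pm}/\varepsilon-z_b)$ is within $1/8$ of $\pm\phi_j$.

(a) By balance, there are an index $j$ with both labels positive and an index $k$ with both labels negative. One of them differs from $i$, so $|\phi_j|+|\phi_k|>1/4$. Hence the smaller output of $j^\pm$ is below the larger output of $k^\pm$.

(b), (c) The rescaled output of the positive example of index $j$, minus that of the negative example of index $k$, is within $1/4$ of $t_j\phi_j+t_k\phi_k$. Unless $j=k=i$, this difference is at least $3W/2-3/4>0$. For $j=k=i$, it is at most $-g_i(t)+3/4$. If $t$ is not a local maximum, then $g_i(t)\ge1$, so this pair is switchable. If $t$ is a local maximum, then $i=N$.

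(d) At $t=0$ one has $i=N$, and the claim follows from Lemma 1 (a). ∎

**Proof of Theorem 1.** Use the core training set with $\varepsilon=\delta/(m_0Z^2)$. It is computable in polynomial time, and (5) implies (6).

By Lemma 3 (d), the standard initialization represents the initial cut of the original graph. By Lemma 3 (b), each iteration makes one improving move until a local maximum is reached. By Lemma 3 (c), only the isolated vertex can move afterwards. Since $m_0=O(N+|E|)$, part (a) follows from (F2), and part (c) from (F1).

For (b), the value $J(y)$ and a minimizer are computable in polynomial time by convex quadratic programming, so the problem lies in PLS. By Lemma 3 (a) and (b), every terminal balanced labeling represents a local maximum. Hardness follows from (F1).

Finally, let $(w,b)$ be a local minimum of $\min_yJ$, and find a minimizing $y$ from the outputs. Then $(w,b)$ minimizes the convex function $J(\cdot,\cdot,y)$ locally, hence globally. No admissible switch can decrease $J(w,b,y)$. The switch in Lemma 3 (b) preserves antisymmetry, so in both settings $y$ represents a local maximum. ∎

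**Proof of Lemma 4.** Let $\pi_s$ be the standard Gaussian measure of the cube $c_s+[-\eta,\eta]^k$. This cube lies in the ball of radius 2, so $\pi_s\ge e^{-2}(\eta/2)^k$.

For $s\ne s'$, the covariance of $(X_s,X_{s'})$ is within $2\omega$ of the identity. On the product of two such cubes, its density is therefore within a factor $e^{O(k\omega)}$ of the standard one. The same holds for a single $X_s$.

Let $V$ count the successful indices, and let $\Pi=\sum_s\pi_s$. Then $\mathbb EV\ge e^{-O(k\omega)}\Pi$ and $\mathbb EV^2\le e^{O(k\omega)}(\Pi^2+\Pi)$. The claim follows from $\Pr(V>0)\ge(\mathbb EV)^2/\mathbb EV^2$. ∎

**Proof of Theorem 2.** Take a large graph from (F2). Choose an integer $\nu=N^{O(1)}$ that is at least $m_0+2$, $Z$ and $\log_2(1/\delta)$. In particular, $\nu\ge d+3$. Put

$$\varepsilon=2^{-\nu^2},\qquad L=\nu^{11},\qquad T=2(2d+1)L,\qquad a=\frac1{2T}.$$

The weight vector will be $(\tilde w,u)\in\mathbb R^{1+d}\times\mathbb R^T$. Write $\zeta=\varepsilon z=(\tilde w-e_0,b)$. We identify an affine function of $\zeta$ with its row of $d+3$ coefficients, acting on $(1,\zeta)$.

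Call a quantity *negligible* if it is at most $T^{O(1)-K}$, where the $O(1)$ is independent of $K$. The constant $K$ is chosen last, and large enough for the finitely many comparisons below.

*Step 1: the training set.* Let

$$\mathcal X=\{a(e_0\pm e_k):1\le k\le d\}\cup\{2ae_0\}\subset\mathbb R^{1+d}.$$

Index the $T$ new coordinates by $r=(c,\chi,l)\in\{\pm1\}\times\mathcal X\times\{1,\dots,L\}$. For each $r$, add two unsupervised examples

$$x_r^\pm=c\,(-\chi,\pm2e_r).$$

To the core training set, add the supervised examples $(\kappa e_0,+1)$ and $(-\kappa e_0,-1)$, where

$$2\kappa=\frac L4\sum_{c,\chi}(1+\chi_0)\chi_0\le\frac12.$$

We call these two the *compensating examples*, and count them as part of the core.

Give the core examples independent $\mathcal N(0,T^{-6})$ entries in the new coordinates, and then apply the $\sigma$-perturbation to all examples. Before this perturbation, all norms are at most 3 with probability $1-o(1)$. By averaging, it suffices to prove the theorem with probability $1-o(1)$ over both random choices.

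Let $\Gamma$ be the final $(m_0+2)\times T$ matrix of new coordinates of the core examples. Its entries are independent $\mathcal N(0,\bar\sigma^2)$ variables, where $\bar\sigma^2=T^{-6}+\sigma^2$. They are independent of all the remaining noise. With probability $1-o(1)$, each remaining noise entry is at most $T\sigma$ in absolute value, and so is negligible. Fix such values.

*Step 2: the subspace selected by a labeling.* For $s\in\{\pm1\}^L$ and $r=(c,\chi,l)$, give $x_r^{s_l}$ the label $c$, and call it a *pin*. Give $x_r^{-s_l}$ the label $-c$. Without noise, the pin has margin $yf=1$ exactly when

$$2s_lu_r=R_{c,\chi}(\zeta):=1+\langle\chi,\tilde w\rangle-cb.$$

With noise, these $T$ equations have a matrix $M_s$ in $u$ that differs negligibly from $\operatorname{diag}(2s_l)$. Their solution is $u=U_s(1,\zeta)$, where row $r$ of $U_s$ differs negligibly from $s_lR_{c,\chi}/2$. The matrix $U_s$ does not depend on $\Gamma$.

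On this affine subspace,

$$\tfrac12\|u\|^2=\mathrm{const}+\langle\gamma_s,\zeta\rangle+Q_s(\zeta),\qquad0\le Q_s(\zeta)\le T^{O(1)}\|\zeta\|^2.\tag{7}$$

Without noise, $\gamma_s=\frac L4\sum_{c,\chi}(1+\chi_0)(\chi,-c)=2\kappa e_0$. Hence $\gamma_s-2\kappa e_0$ is negligible.

The core outputs on the subspace are the rows of $F+\Gamma U_s$. Here $F$ does not depend on $\Gamma$, and differs negligibly from the matrix $F^0$ of noise-free core outputs at $u=0$. Obtain $F^*_s$ from $F^0$ by adding $\langle\gamma_s-2\kappa e_0,\zeta\rangle$ to the output of the positive compensating example. Then $Y_s:=F_s^*-F$ is negligible.

*Step 3: some labeling cancels the noise.* We show that, with probability $1-o(1)$, some $s$ satisfies

$$|\Gamma U_s-Y_s|\le\varepsilon^2\quad\text{entrywise}.\tag{8}$$

By Hoeffding's inequality and a union bound, there is a set $\mathcal S\subset\{\pm1\}^L$ with $|\mathcal S|\ge e^{\nu^5/5}$ and $|\langle s,s'\rangle|\le L\nu^{-3}$ for all distinct $s,s'\in\mathcal S$.

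Put $\Sigma=\frac L4\sum_{c,\chi}R_{c,\chi}^\top R_{c,\chi}$. Differences of the functions $R_{c,\chi}$ give $2b$ and $2a\tilde w_k$ for $k\ge1$. Averages give $1+a\tilde w_0$ and $1+2a\tilde w_0$. Thus each coordinate of $(1,\zeta)$ is a combination of these functions with coefficients $O(T)$. It follows that $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are $T^{O(1)}$. Moreover,

$$\Sigma^{-1/2}U_s^\top U_{s'}\Sigma^{-1/2}=\frac{\langle s,s'\rangle}LI+\text{negligible}.$$

Apply Lemma 4 to

$$X_s=\Gamma U_s\Sigma^{-1/2}/\bar\sigma,\qquad c_s=Y_s\Sigma^{-1/2}/\bar\sigma,$$

viewed as vectors of dimension $k\le\nu^2$. The rows of $\Gamma$ are independent, so we may take $\omega=2\nu^{-3}$. The targets $c_s$ are negligible. With $\eta=\varepsilon^3$, we have $(2/\eta)^k=2^{O(\nu^4)}=o(|\mathcal S|)$.

So, with probability $1-o(1)$, some $s$ has $\|X_s-c_s\|_\infty\le\varepsilon^3$. Multiplying by $\bar\sigma\Sigma^{1/2}$ gives (8). Fix this $s$. We may also assume that all entries of $\Gamma$ are at most $T^{-2}$ in absolute value.

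*Step 4: the problem on the subspace.* Combine the labels given by $s$ with any balanced labeling of the core, and let $z\in\Omega$.

The pins have zero loss. The other example of coordinate $r$ has margin $1+2\langle\chi,\tilde w\rangle-2cb$, up to a negligible error. This exceeds $1+a$, so its loss is also zero.

The outputs $F_s^*$ would give the compensating examples a total loss of $\mathrm{const}-\langle\gamma_s,\zeta\rangle$, which cancels the linear term in (7). They would give the other core examples their noise-free losses. By (8), the actual outputs differ from these by at most $2\varepsilon^2$.

By (5) and (7), the restricted objective is thus within $\nu^{O(1)}\varepsilon^2\le\varepsilon\delta$ of $\mathrm{const}+\varepsilon\Phi_t$. Hence (6) holds on the subspace.

*Step 5: all minimizers lie on the subspace.* Let $\pi\in\mathbb R^T$ list the margins of the pins minus 1. Then $u=u^0+M_s^{-1}\pi$, with $u^0=U_s(1,\zeta)$. For $z\in\Omega$, put $\alpha=M_s^{-\top}u^0$. Each $\alpha_r$ differs negligibly from $R_{c,\chi}/4$, so it lies in $[1/5,1/3]$.

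The regularizer is convex, the hinge loss is 1-Lipschitz, and the losses of the examples $x_r^{-s_l}$ cannot fall below zero. Therefore, for every $\pi$,

$$J(\zeta,\pi)-J(\zeta,0)\ge\sum_r\big(\alpha_r\pi_r+(-\pi_r)_+\big)-\|\Gamma M_s^{-1}\pi\|_1\ge\Big(\frac15-\frac\nu{T^2}\Big)\|\pi\|_1.$$

Among points with $z\in\Omega$, the minimizers thus have $\pi=0$. By Lemma 3, their $z$ is interior to $\Omega$. By convexity, they are exactly the global minimizers.

*Step 6: the run.* At every minimizer, the examples $x_r^\pm$ have margin at least 1, so none belongs to a switchable pair. Their labels never change, and Lemma 3 governs all switches. Start the core at $t=(-1,\dots,-1)$. Every run then follows an improving sequence of cuts, so it has $2^{\Omega(N)}$ iterations. Since $m=m_0+2+2T=N^{O(1)}$, the theorem follows. ∎

**Proof of Theorem 3.** (a) Let an iteration change $y$ to $y'$, with optimal weight vectors $w$ and $w'$. Strong convexity in $w$ gives

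$$J(y)>J(w,b,y')\ge J(y')+\tfrac12\|w-w'\|^2.$$

Write $w=\sum_k\alpha_ky_kx_k$ and $w'=\sum_k\alpha'_ky'_kx_k$, with optimal dual variables. A switched example $i$ has positive slack, so $\alpha_i=C$. Its coefficient in $w-w'$ has absolute value $C+\alpha_i'\ge C$. Hence $\|w-w'\|\ge C\Delta$, and the bound follows from $0\le J(y)\le Cm$.

If $n\ge m$, condition on all vectors except $x_i$, and choose a unit vector orthogonal to them. Its inner product with $x_i$ is Gaussian with variance $\sigma^2$. It lies in $[-\Delta,\Delta]$ with probability at most $\Delta/\sigma$. A union bound completes the proof.

(b) Put

$$R^2=\frac{m(9+n)}\theta,\qquad\tau=\frac{\theta\sigma^2}{24m^4R},\qquad\Lambda=1+2CmR^2,\qquad\kappa=\frac{C^2\tau^2}\Lambda.$$

The value $J_0=\min_bJ(0,b,y)\le Cm$ and its minimizer $b_0\in[-1,1]$ are the same for all balanced $y$. With probability at least $1-4\theta$, the following four statements hold.

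1. *All $\|x_k\|\le R$.* This follows from Markov's inequality.

2. *Any nonempty family of at most $2n$ disjoint ordered pairs has $\|\sum(x_j-x_i)\|\ge\tau$.* There are at most $m^{4n}$ such families, and each fails with probability at most $(\tau/\sigma)^n$.

3. *For any $2n$ disjoint pairs and any unit vector $e$, some pair has $|\langle e,x_j-x_i\rangle|\ge\tau$.* Take a $\tau/(2R)$-net of the sphere with at most $(6R/\tau)^n$ points. Given statement 1, a failure makes all $2n$ inner products at most $2\tau$ in absolute value at a net point. This has probability at most $m^{4n}(6R/\tau)^n(2\tau/\sigma)^{2n}=\theta^n$.

4. *For all balanced $y$, $\|\nabla_wJ(0,b_0,y)\|\ge2C\sigma\theta2^{-m}$.* This gradient is $-2C\sum_k(1-y_kb_0)y_kx_k$, and some factor $1-y_kb_0$ is at least 1. Apply a union bound to its first coordinate.

Define the progress $D(y)=J_0-J(y)\in[0,Cm]$. The gradient of $J$ in $w$ is $\Lambda$-Lipschitz. Using this at $(0,b_0)$, together with statement 4, and at the minimizer $(w,b)$, we obtain

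$$4^{-m}\kappa\le D(y)\le\tfrac\Lambda2\|w\|^2.\tag{9}$$

Consider an iteration from $y$ to $y'$, and let $V=\sum(f_j-f_i)$, summed over the switched pairs. The function $(1-f)_+^2-(1+f)_+^2$ has derivative at most $-4$. So switching alone decreases $J$ by at least $4CV$. There are three cases.

- At least $2n$ pairs are switched. Statement 3 gives $V\ge\tau\|w\|$. By (9), the decrease is at least $4\sqrt{\kappa D(y)}$.

- $V\ge\tau/R$. The decrease is at least $4C\tau/R\ge\kappa$.

- Fewer than $2n$ pairs are switched, and $V<\tau/R$. Since $\nabla_wJ(w,b,y)=0$,
$$\nabla_wJ(w,b,y')=2C\sum\big[(2+(-1-f_i)_+)x_i-(2+(f_j-1)_+)x_j\big].$$
By (2), $(-1-f_i)_++(f_j-1)_+\le f_j-f_i$. By statement 2, the gradient therefore has norm at least $2C(2\tau-RV)\ge2C\tau$. Retraining decreases $J$ by at least $(2C\tau)^2/(2\Lambda)\ge\kappa$.

In all cases, $D(y')-D(y)\ge\min\{\kappa,4\sqrt{\kappa D(y)}\}$. While $D<\kappa$, an iteration either multiplies $D$ by at least 4 or brings it to at least $\kappa$. By (9), this phase has at most $m$ iterations. Afterwards each iteration gains at least $\kappa$. The total is at most $m+Cm/\kappa$, and replacing $\theta$ by $\theta/4$ gives the statement. ∎

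**Proof of Corollary 1.** (a) Duplicate every example. With $C=1/2$, the objective is unchanged on symmetric labelings. The only switchable pairs are formed by the copies of the unique switchable pair, and the rule switches all four copies together. In the standard initialization, ties are broken symmetrically.

(b) In the proof of Theorem 2, fix $b=0$. Keep only the coordinates with $c=+1$, redefine $T$ and $\kappa$ accordingly, and add the negative of every $x_r^\pm$ with the opposite label. Give opposite examples opposite random entries.

In Step 3, use one row of $\Gamma$ for each opposite pair of core examples. Both compensating examples now receive a correction, so halve it. Lemma 3 holds with the same proof on the subspace $z_b=0$. In Step 5, the pin and core losses are doubled, which does not affect the conclusion.

For antisymmetric labelings, the loss of each opposite pair is even and convex in $b$. Near $b=0$, the loss of a pin and its negative is $|b|$. Hence $b=0$ is the unique optimal bias, and Step 6 applies.

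(c) Multiply the unsupervised core vectors by $10^5$. Their norms remain below 3 for large $N$, and their outputs on $\Omega$ remain in $(-1,1)$, in the same order. On $\Omega$, the first-stage objective equals the previous one up to a constant. So the first stage makes the same switches.

(d) Fix an antisymmetric labeling of the core, and first consider $p=C=1$. By symmetry and convexity, $b=0$ is optimal, and the dual variables can be chosen equal on opposite examples. They satisfy $2\sum_k\alpha_k(1-\varepsilon\beta_k)=w_0\le1+\varepsilon Z$, so every supervised $\alpha_k$ is below 1. Hence $w$ is the unique minimizer of

$$\tfrac12\|w\|^2-\sum_{k\text{ unsupervised}}y_k\langle w,x_k\rangle,$$

subject to all supervised margins being at least 1.

Now take $p=2$, and divide the unsupervised vectors by $2C$. As $C\to\infty$, the supervised losses become a quadratic penalty for these constraints. After subtracting a constant, the unsupervised losses converge from above, locally uniformly, to the linear term displayed. So the optimal weight vector converges to $w$. The optimal bias is 0, by evenness and local strict convexity.

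The same argument applies to the purely supervised problem. The inequalities used in Lemma 3 (b) and (d) are strict, and there are finitely many labelings. They therefore persist for all sufficiently large $C$. ∎
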